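\documentclass[10pt]{article}

\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{On the Community Cost of Scalar Discounted Linear Quadratic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks how low the Community Cost, a weighted sum of the players' costs, can be at an equilibrium of a scalar $N$-player discounted linear-quadratic game in which each player penalizes the state and its own input. We prove that every feedback Nash equilibrium (FNE) is, for explicit positive weights, the unique minimizer of the Community Cost. This holds among all Nash equilibria in linear time-invariant feedback of the past states, with arbitrary memory. For other weights such memory can help. With two players it improves on the best FNE by a factor of at most $36$, and factors arbitrarily close to $9$ occur. With three or more players the factor is unbounded. Finally, we show that in every game whose FNE are nondegenerate, the best FNE that is locally attractive under round-robin best responses costs at most $N$ times the best FNE, whatever the weights. The factor $N$ is optimal.
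\end{abstract}

\section{Introduction}
Infinite-horizon Linear--Quadratic (LQ) games~\cite{BO,Eng05} can have several feedback Nash equilibria (FNE) even when the state is scalar. These equilibria have been described in continuous time~\cite{Eng05,Eng16}, in discrete time~\cite{SOK,NSM}, and with discounting~\cite{CBZ2,CBZN}, and an $N$-player game can have $2^N-1$ of them. For two players, Cavalagli, Bemporad and Zanon~\cite{CBZ2} compare the FNE through the Community Cost, a weighted sum of the individual costs. They order the value functions in the symmetric game, and observe numerically that, when there are three FNE, each is the cheapest on an interval of weights. They also point out that the cheapest FNE may repel the best-response dynamics, without quantifying the resulting loss. The closest quantitative results are those of Ba\c{s}ar and Zhu~\cite{BZ}, who compare the worst FNE of a scalar differential game with the cooperative optimum and with the open-loop equilibrium. Local convergence of gradient play to an FNE is studied in~\cite{SK,TGH}. These analyses concern memoryless policies. Memory is known to create many further equilibria~\cite{BO}, and nonlinear trigger strategies can sustain cooperation~\cite{THL}, so one might expect it to lower the Community Cost.

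This paper determines how far the observations of~\cite{CBZ2} extend, for any number of players and for linear time-invariant policies that use the whole history of the state. In Section~\ref{sec:lower}, we attach to each FNE explicit weights for which every other such equilibrium is strictly more expensive. This proves the pattern observed in~\cite{CBZ2} for all parameters. It also shows that, in the symmetric game with equal weights, linear memory sustains no cooperation at any discount factor. In Section~\ref{sec:memory}, we allow arbitrary weights. The worst-case gain from memory then lies between $9$ and $36$ for two players, and is infinite for three or more. In Section~\ref{sec:BR}, we show that, for nondegenerate games, the worst-case loss from restricting attention to FNE that attract round-robin best responses is exactly $N$. Two of our tools are known. One is the parametrization of FNE by the closed-loop pole~\cite{Eng16,NSM,CBZN}. The other is a form of Kalman's return-difference identity~\cite{Kal}, which was applied to static feedback in differential games in~\cite{HZZ}. We prove the versions we need.

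\section*{Notation}
We write $[N]=\{1,\dots,N\}$, and $\mathbb T$ for the unit circle. For real power series $f=\sum_{t\ge0}f_tw^t$ and $g=\sum_{t\ge0}g_tw^t$, we set $\langle f,g\rangle=\sum_tf_tg_t$ and $\|f\|^2=\langle f,f\rangle$. If $\|f\|<\infty$, then $f$ is analytic in the unit disc and $\|f\|^2$ is the mean of $|f|^2$ over $\mathbb T$. For $z\ge1$ we define $\eta(z)=z-1/z$, so that $1<\eta'(z)\le2$.

\section{Problem Statement}\label{sec:problem}
We work with the model of~\cite{CBZ2,CBZN}, whose dynamics and costs are
\begin{equation}\label{eq:game}
x_{t+1}=ax_t+\sum_{i=1}^Nu_{i,t},\qquad J_i=r_i\sum_{t=0}^\infty\gamma^t\left(\sigma_ix_t^2+u_{i,t}^2\right).
\end{equation}
All variables are real, $a\neq0$, $x_0\ne0$, $\sigma_i,r_i>0$ and $\gamma\in(0,1]$. We assume $N\ge2$, although Lemma~\ref{lem:flat} and Proposition~\ref{prop:fne} hold for $N=1$ as well. A \emph{linear policy} is a law
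\[
u_{i,t}=-\sum_{s=0}^tk_{i,s}\,x_{t-s}
\]
with arbitrary real coefficients, which we identify with the formal series $K_i=\sum_sk_{i,s}w^s$. It is \emph{static} if $K_i$ is a constant $k_i$. Our gains have the opposite sign to those of~\cite{CBZ2}.

\begin{definition}[Linear and feedback Nash equilibria]
A linear Nash equilibrium (LNE) is a profile of linear policies with finite costs in which no player can lower its cost by switching to another linear policy. An FNE is defined in the same way with static policies.
\end{definition}

As for the FNE of~\cite{CBZ2}, closed-loop stability is not required when $\gamma<1$. Let $\theta=\operatorname{sign}(a)\sqrt\gamma$. The substitution $\tilde x_t=\theta^tx_t$, $\tilde u_{i,t}=\theta^{t+1}u_{i,t}$ turns~\eqref{eq:game} into the undiscounted game with parameters $\theta a$ and $\gamma\sigma_i$. It preserves both classes of policies and multiplies all costs by $\gamma$. We therefore assume, without loss of generality, that
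\[
\gamma=1,\qquad a>0,\qquad x_0=1 .
\]
Each result and example below transfers in this way to every $\gamma\in(0,1]$.

The \emph{value} of player $i$ is $p_i=J_i/r_i$, and the \emph{Community Cost} of a profile $K$ is
\[
CC_r(K)=\sum_{i=1}^Nr_i\,p_i(K).
\]
The weights $r$ do not affect the set of equilibria. Given a profile, let $X=\sum_tx_tw^t$, $U_i=\sum_tu_{i,t}w^t$ and $Y_i=1+wU_i$. Then
\begin{equation}\label{eq:plant}
(1-aw)X=\sum_{i=1}^NY_i-(N-1),\qquad 1+p_i=\|Y_i\|^2+\sigma_i\|X\|^2 .
\end{equation}
The next lemma shows that at an equilibrium the second identity holds at each frequency.

\begin{lemma}\label{lem:flat}
(i) Every LNE satisfies, for all $i$,
\begin{equation}\label{eq:flat}
|Y_i|^2+\sigma_i|X|^2=1+p_i\quad\text{almost everywhere on }\mathbb T .
\end{equation}
(ii) Let $\chi,\xi,\beta_1,\dots,\beta_N$ be real polynomials equal to $1$ at $w=0$. Assume that, in the closed unit disc, $\chi$ has no zero and no $\beta_i$ shares a zero with $\xi$. If, for some constants $\rho_i$,
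\begin{equation}\label{eq:poly}
\sum_{i=1}^N\beta_i-(N-1)\chi=(1-aw)\xi,\qquad |\beta_i|^2+\sigma_i|\xi|^2=\rho_i|\chi|^2\ \text{ on }\mathbb T,
\end{equation}
then the policies $K_i=(\chi-\beta_i)/(w\xi)$ form an LNE with $p_i=\rho_i-1$.
\end{lemma}
\begin{proof}
With the other policies fixed, the dynamics read $Y_i=(1-aw+w\sum_{j\ne i}K_j)X$. Any input sequence of player $i$ is produced by a linear policy, because the resulting state series is invertible. Hence the pairs that player $i$ can produce are exactly $(\phi X,\phi Y_i)$, where $\phi$ is a real formal series with $\phi(0)=1$.

(i) The function $|Y_i|^2+\sigma_i|X|^2$ is integrable and even on $\mathbb T$. Let $m_n$ be its Fourier coefficients, so that $m_0=1+p_i$. For $n\ge1$, the deviation $\phi=1+\varepsilon w^n$ changes the value by $2\varepsilon m_n+\varepsilon^2m_0$. This is nonnegative for all real $\varepsilon$, so $m_n=0$.

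(ii) The first identity in~\eqref{eq:poly} gives $X=\xi/\chi$ and $Y_i=\beta_i/\chi$, and the second gives $p_i=\rho_i-1$. Write the greatest common divisor of $\xi$ and $\beta_i$ as $g=f_1\xi+f_2\beta_i$, with polynomials $f_1,f_2$. Then $g$ has no zero in the closed disc, and $\phi=(\chi/g)(f_1\phi X+f_2\phi Y_i)$. A deviation of finite cost therefore has $\|\phi\|<\infty$, and its value is $\rho_i\|\phi\|^2-1\ge\rho_i-1$.
\end{proof}

\begin{proposition}[Characterization of FNE]\label{prop:fne}
A static profile $k$ is an FNE if and only if $c=a-\sum_ik_i$ lies in $(0,1)$ and, with $z=1/c$,
\begin{equation}\label{eq:fne}
k_i^2-\eta(z)k_i+\sigma_i=0\qquad\text{for all }i.
\end{equation}
In that case $k$ is also an LNE, and
\begin{equation}\label{eq:values}
p_i=\frac{\sigma_i+k_i^2}{1-c^2}=zk_i,\qquad \sum_{i=1}^Np_i=az-1 .
\end{equation}
\end{proposition}
\begin{proof}
The costs are finite exactly when $|c|<1$, and then $p_i=(\sigma_i+k_i^2)/(1-c^2)$. Stationarity in $k_i$ reads $k_i=cp_i$. Summing gives $a=c(1+\sum_ip_i)$, so $c>0$, and \eqref{eq:fne} and~\eqref{eq:values} follow. Conversely, under~\eqref{eq:fne}, Lemma~\ref{lem:flat}(ii) applies with $\chi=1-cw$, $\xi=1$, $\beta_i=1-(c+k_i)w$ and $\rho_i=1+zk_i$.
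\end{proof}

Define $\underline z>1$ by $\eta(\underline z)=2\max_i\sqrt{\sigma_i}$. For $z\ge\underline z$, let $\ell_i(z)\le\sqrt{\sigma_i}\le h_i(z)$ be the two roots of~\eqref{eq:fne}. We call player $i$ \emph{high} at an FNE if $k_i>\sqrt{\sigma_i}$. By Proposition~\ref{prop:fne}, the FNE are given by the solutions $z\ge\underline z$ of
\begin{equation}\label{eq:branches}
F_S(z):=\frac1z+\sum_{i\in S}h_i(z)+\sum_{i\notin S}\ell_i(z)=a,\qquad S\subseteq[N].
\end{equation}
We abbreviate $F_j=F_{\{j\}}=z-\ell_j+\sum_{i\ne j}\ell_i$. As $z\to\infty$, we have $F_\emptyset\to0$ and $F_j\to\infty$. Moreover, $F_j(\underline z)=F_\emptyset(\underline z)$ when $\sigma_j$ is maximal, so an FNE always exists.

\section{A Lower Bound on the Community Cost}\label{sec:lower}
\subsection{General Setting}
We first show that each FNE supplies a lower bound valid for all linear equilibria.

\begin{theorem}[Every FNE is optimal for some weights]\label{thm:main}
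Let $k^\star$ be an FNE with closed-loop pole $c$, and let $b_i=c+k_i^\star$. The equation
\begin{equation}\label{eq:mu}
1-a\mu=\mu\sum_{i=1}^N\frac{\sigma_i}{b_i-\mu}
\end{equation}
has a unique solution $\mu\in(0,c)$. For the positive weights $r_i=1/(b_i-\mu)$, every LNE $K\ne k^\star$ satisfies
\[
CC_r(K)>CC_r(k^\star).
\]
\end{theorem}
\begin{proof}
The left side of~\eqref{eq:mu} minus the right side is strictly decreasing on $[0,c]$ and equals $1$ at $\mu=0$. Since $\sigma_i/k_i^\star=\eta(1/c)-k_i^\star$, its value at $\mu=c$ is
\[
1-ac-c\big(N\eta(1/c)-(a-c)\big)=(1-N)(1-c^2)<0 .
\]
This proves the first claim.

Let $(X,Y_i,p_i)$ belong to $K$, and $(X^\star,Y_i^\star,p_i^\star)$ to $k^\star$. Set $\phi=(1-cw)/(1-\mu w)$, so that
\begin{equation}\label{eq:kernels}
\phi X^\star=\sum_{t\ge0}\mu^tw^t,\qquad \phi Y_i^\star=\frac{1-b_iw}{1-\mu w}=1-(b_i-\mu)\sum_{t\ge1}\mu^{t-1}w^t .
\end{equation}
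Multiplying~\eqref{eq:flat} by $|\phi|^2$ and averaging over $\mathbb T$ gives
\begin{equation}\label{eq:tested}
(1+p_i)\|\phi\|^2=\|\phi Y_i\|^2+\sigma_i\|\phi X\|^2,
\end{equation}
and the same identity holds for $k^\star$.

Let $E=\phi(X-X^\star)$ and $E_i=\phi(Y_i-Y_i^\star)$. These series have finite norm and vanish at $w=0$, and \eqref{eq:plant} gives $\sum_iE_i=(1-aw)E$. By~\eqref{eq:kernels},
\[
\langle E,\phi X^\star\rangle=E(\mu),\qquad r_i\langle E_i,\phi Y_i^\star\rangle=-\frac{E_i(\mu)}{\mu}.
\]
Therefore, by~\eqref{eq:mu},
\[
\sum_ir_i\Big(\langle E_i,\phi Y_i^\star\rangle+\sigma_i\langle E,\phi X^\star\rangle\Big)=E(\mu)\Big(\sum_ir_i\sigma_i-\frac{1-a\mu}{\mu}\Big)=0 .
\]
Now expand the squares in~\eqref{eq:tested} and subtract the identity for $k^\star$. The cross terms cancel in the weighted sum, and we obtain
\[
\|\phi\|^2\big(CC_r(K)-CC_r(k^\star)\big)=\sum_ir_i\left(\|E_i\|^2+\sigma_i\|E\|^2\right).
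\]
The right side vanishes only if $X=X^\star$ and $Y_i=Y_i^\star$ for all $i$, and then $K_i=-U_i/X=k_i^\star$.
\end{proof}

The proof has a simple reading. If the coefficients of $\phi$ are injected as additive disturbances, the response of $k^\star$ is the one that a planner with weights $r$ would choose, under the criterion in~\eqref{eq:tested}, knowing the disturbances in advance. Because of~\eqref{eq:flat}, this one experiment reveals the values of any LNE.

\begin{corollary}\label{cor:intervals}
(i) The value vector of each FNE is an exposed point of the convex hull of the value vectors of all LNE.

(ii) Let a two-player game have exactly three FNE $k^{(1)},k^{(2)},k^{(3)}$, listed by decreasing $p_1$, and let $\lambda=r_1/r_2$. There are $0<\lambda_1^\star<\lambda_2^\star<\infty$ such that $k^{(1)}$, $k^{(2)}$ and $k^{(3)}$ are the unique cheapest FNE for $\lambda$ in $(0,\lambda_1^\star)$, $(\lambda_1^\star,\lambda_2^\star)$ and $(\lambda_2^\star,\infty)$, respectively.
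\end{corollary}
\begin{proof}
For (i), the linear functional $CC_r$ of Theorem~\ref{thm:main} exposes the point. For (ii), the theorem shows that each of the three lines $\lambda\mapsto\lambda p_1+p_2$ lies strictly below the other two at some $\lambda>0$. Hence all three appear in their lower envelope on $(0,\infty)$, in order of decreasing slope.
\end{proof}

Part (ii) is the structure found numerically in~\cite{CBZ2}.

\subsection{Symmetric Setting}
When $\sigma_i=\sigma$ for all $i$, the game has a symmetric FNE $(k_{\rm s},\dots,k_{\rm s})$~\cite[Thm.~4.1]{CBZN}. Its coefficients $b_i$ coincide, so Theorem~\ref{thm:main} gives the following.

\begin{corollary}\label{cor:symm}
In the symmetric game, the symmetric FNE is the unique minimizer of $\sum_ip_i$ among all LNE.
\end{corollary}

This bound can be far above the cooperative optimum. Take $a=1$ and let $\sigma\to0$. Then $1-c=Nk_{\rm s}$, and \eqref{eq:fne} gives $\sigma\sim(2N-1)k_{\rm s}^2$. The symmetric FNE thus has total cost asymptotic to $N\sqrt{\sigma/(2N-1)}$, whereas the common gain $\sqrt\sigma$ has total cost asymptotic to $\sqrt\sigma$. No LNE recovers any part of this factor $N/\sqrt{2N-1}$.

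\section{Memory under Arbitrary Weights}\label{sec:memory}
Theorem~\ref{thm:main} chooses the weights to suit the FNE. We now ask whether the best FNE remains nearly optimal when the weights are given. Define
\[
M_N=\sup\ \frac{\inf\{CC_r(k):k\text{ is an FNE}\}}{\inf\{CC_r(K):K\text{ is an LNE}\}},
\]
where the supremum is over all $N$-player games~\eqref{eq:game} and all positive weights.

\begin{theorem}[Two players]\label{thm:two}
Let $N=2$. For every LNE $K$ there is an FNE $k$ with $p_i(k)\le36\,p_i(K)$ for $i=1,2$. Moreover,
\[
9\le M_2\le36 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

The upper bound rests on the fact that, by~\eqref{eq:flat}, the response $|Y_j|^2+\sigma_j|X|^2$ of a single opponent is at least $1$ at every frequency. The responses of two opponents can cancel each other, and the bound then fails.

\begin{theorem}[Three or more players]\label{thm:three}
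For every $N\ge3$ we have $M_N=\infty$. This remains true if the supremum is restricted to games with $\sigma_1=\dots=\sigma_N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:three}.
\end{proof}

In both constructions each policy is a first-order filter of the state, and the series $X$ and $U_i$ have exponentially decaying coefficients. The filters of Theorem~\ref{thm:two} are themselves stable, while those of Theorem~\ref{thm:three} are not. By Corollary~\ref{cor:symm}, a symmetric example must use unequal weights.

\section{Community Cost under Best-Response Dynamics}\label{sec:BR}
We return to static policies. Every FNE is the cheapest for some weights, but not every FNE attracts the best-response iteration. This section measures the resulting loss.

\subsection{Attractive Equilibria}
In the \emph{round-robin} dynamics, players $1,\dots,N$ in turn replace their gain by a best response. An FNE is \emph{attractive} if the Jacobian of one round has spectral radius less than one at that FNE.

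For $k_i>0$, define $c_i(k_i)\in(0,1)$ by $1/c_i-c_i=k_i+\sigma_i/k_i$. By Proposition~\ref{prop:fne} for one player, the best response near an FNE solves $k_i+c_i(k_i)=a-\sum_{j\neq i}k_j$. At an FNE with parameter $z$, let
\[
d_i=c_i'(k_i)=\frac{\sigma_i/k_i^2-1}{1+z^2}>-1,\qquad H=\mathbf 1\mathbf 1^\top+\operatorname{diag}(d_1,\dots,d_N).
\]
The Jacobian of one round is the Gauss--Seidel iteration matrix of $H$. The Ostrowski--Reich theorem~\cite[Ch.~3]{Var} states that, for a real symmetric matrix with positive diagonal, this iteration matrix has spectral radius less than one if and only if the matrix is positive definite. Hence an FNE is attractive if and only if $H\succ0$, in whichever order the players move.

The simultaneous updates of~\cite{CBZ2} give instead the Jacobi iteration matrix of $H$, whose stability implies $H\succ0$. For $N=2$ its eigenvalues are $\pm((1+d_1)(1+d_2))^{-1/2}$, so the two notions of attractiveness coincide.

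We call a game \emph{nondegenerate} if $\det H\neq0$ at every FNE. Differentiating $c_i(k_i)=1/z$ along a branch~\eqref{eq:branches} gives $dk_i/dz=-1/(z^2d_i)$. Thus, for $z>\underline z$,
\begin{equation}\label{eq:det}
\det H=\Big(1+\sum_i\frac1{d_i}\Big)\prod_id_i=-z^2F_S'(z)\prod_id_i .
\end{equation}
For given $\sigma_1,\dots,\sigma_N$, nondegeneracy therefore excludes only finitely many $a$, which lie among the numbers $F_S(\underline z)$ and the critical values of the algebraic functions $F_S$.

\begin{lemma}\label{lem:attr}
In a nondegenerate game the following hold.
\begin{itemize}
\item[(i)] An FNE without high players is attractive.
\item[(ii)] If $F_j(z)=a$ with $z>\underline z$, then $F_j'(z)\neq0$, and the corresponding FNE is attractive if and only if $F_j'(z)>0$.
\item[(iii)] An FNE with two or more high players is not attractive.
\end{itemize}
\end{lemma}
\begin{proof}
Player $i$ is high exactly when $d_i<0$. In (i), $H$ is positive semidefinite and nonsingular. In (ii), $d_j<0$ and the other $d_i$ are positive, so deleting row and column $j$ leaves a positive definite matrix. Hence $H\succ0$ if and only if $\det H>0$, and \eqref{eq:det} applies. In (iii), if $i$ and $j$ are high, then $(e_i-e_j)^\top H(e_i-e_j)=d_i+d_j<0$.
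\end{proof}

\subsection{The Cost of Attractiveness}
\begin{theorem}[Sharp factor $N$]\label{thm:BR}
Consider a nondegenerate $N$-player game and any positive weights $r$. For every FNE $k$ there is an attractive FNE $k'$ with
\[
CC_r(k')\le N\,CC_r(k).
\]
For no $N\ge2$ can the factor $N$ be lowered, even in symmetric games with equal weights.
\end{theorem}
\begin{proof}
The upper bound is proved in Appendix~\ref{app:BR}. For sharpness, take $\sigma_i=r_i=1$ and let $a\to\infty$ through nondegenerate values. Since $0<\ell_i\le1$, we have
\[
F_\emptyset\le N+1,\qquad F_j(z)=z+O(1),\qquad F_{[N]}(z)=Nz+O(1).
\]
There is thus an FNE with $z=a/N+O(1)$, and by~\eqref{eq:values} its cost is $a^2/N+O(a)$. By Lemma~\ref{lem:attr}(iii), every attractive FNE has $z=a+O(1)$ and cost $a^2+O(a)$.
\end{proof}

In particular, the two-player mismatch noticed in~\cite{CBZ2} has worst-case factor exactly $2$ over nondegenerate games. For $N\ge3$ the example also applies to simultaneous updates, while the upper bound is claimed only for round-robin updates.

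\section{Conclusions}
We showed that each FNE of a scalar discounted LQ game uniquely minimizes the Community Cost for suitable weights, among all equilibria in linear time-invariant feedback of the state history. For arbitrary weights, static feedback is within a constant factor of the best such equilibrium with two players, and with no larger number of players. In nondegenerate games, requiring attractiveness under round-robin best responses costs at most a factor $N$, and this is sharp.

The exact value of $M_2$ in $[9,36]$ remains open. Our lower bounds use the scalar state and the identity~\eqref{eq:flat}. They do not cover nonlinear or time-varying policies, or policies that observe the other players' inputs.

\appendix
\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:two}}\label{app:two}
\emph{An auxiliary regulator.} Let $\bar\sigma=\sigma_1+\sigma_2$. Define $c_*\in(0,1)$ and $z_*=1/c_*$ by $a(z_*+c_*)=1+a^2+\bar\sigma$. Then
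\begin{equation}\label{eq:aux}
(a-c_*)(z_*-a)=\bar\sigma,\qquad |1-aw|^2+\bar\sigma=az_*|1-c_*w|^2\ \text{ on }\mathbb T .
\end{equation}
In particular $c_*<a<z_*$. With $\kappa=a-c_*$ and $\Gamma=1/(1-c_*^2)$, we have $z_*=a+\bar\sigma/\kappa$ and $\eta(z_*)=\kappa+\bar\sigma/\kappa$. By Proposition~\ref{prop:fne}, the optimal cost of a single player with state weight $\bar\sigma$ is
\[
P=az_*-1=\Gamma(\bar\sigma+\kappa^2).
\]

\emph{Lower bounds for an LNE.} Let $K$ be an LNE, and name the players $i,j$ so that $p_j(K)\ge p_i(K)$. The sum of the two values is at least $\bar\sigma\|X\|^2+\frac12\|U_1+U_2\|^2\ge P/2$. Hence
\begin{equation}\label{eq:pj}
p_j(K)\ge P/4 .
\end{equation}
Next, $Y_j=(1-aw)X-wU_i$. By~\eqref{eq:flat} and the Cauchy--Schwarz inequality,
\[
1\le|Y_j|^2+\sigma_j|X|^2\le\frac{|1-aw|^2+\bar\sigma}{\sigma_i}\left(\sigma_i|X|^2+|U_i|^2\right)
\]
almost everywhere on $\mathbb T$. Divide by the fraction and average, using~\eqref{eq:aux}. This gives $p_i(K)\ge\sigma_i\Gamma/(az_*)\ge\sigma_ic_*^2\Gamma=\sigma_i(\Gamma-1)$. Since also $p_i(K)\ge\sigma_i$, we obtain
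\begin{equation}\label{eq:pi}
p_i(K)\ge\sigma_i\Gamma/2 .
\end{equation}

\emph{Upper bounds for an FNE.} Consider any FNE, and write $A=k_1+k_2=a-c$ and $\eta=\eta(z)$. By~\eqref{eq:fne},
\[
a(z+c)-1-a^2=(a-c)(z-a)=A(\eta-A)=\bar\sigma-2k_1k_2<\bar\sigma .
\]
Hence $z<z_*$, and by~\eqref{eq:values} both values of the FNE are less than $P$. In view of \eqref{eq:pj} and~\eqref{eq:pi}, it remains to find an FNE with $p_i\le18\sigma_i\Gamma$.

Suppose first that player $i$ is not high at some FNE. There we have $\kappa>A$, $\bar\sigma\le A\eta$ and $A\le2\eta$. So $z_*-z=A-\eta+\bar\sigma/\kappa\le2\eta$, and $\eta'\le2$ gives $\eta(z_*)\le5\eta$. Thus $1-c_*^2=c_*\eta(z_*)\le5c\eta=5(1-c^2)$, and
\[
p_i\le\frac{2\sigma_i}{1-c^2}\le10\sigma_i\Gamma .
\]

Suppose now that player $i$ is high at every FNE. Then neither $F_\emptyset$ nor $F_j$ takes the value $a$, so $F_\emptyset<a<F_j$ on $[\underline z,\infty)$. In particular $F_\emptyset(\underline z)\ne F_j(\underline z)$, which forces $\sigma_j<\sigma_i$ and $\bar\sigma<2\sigma_i$. Choose $z>\underline z$ with $\eta(z)=4\sqrt{\sigma_i/3}$, so that $\ell_i(z)=\sqrt{\sigma_i/3}$. From $a<F_j(z)<z+\ell_i(z)$ we get $z_*<z+\ell_i(z)+\bar\sigma/\kappa$. Therefore
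\[
\kappa+\frac{\bar\sigma}\kappa=\eta(z_*)<\eta(z)+2\ell_i(z)+\frac{2\bar\sigma}\kappa=2\sqrt{3\sigma_i}+\frac{2\bar\sigma}\kappa .
\]
It follows that $\kappa^2-2\sqrt{3\sigma_i}\,\kappa-2\sigma_i<0$, so $\kappa<(\sqrt3+\sqrt5)\sqrt{\sigma_i}<4\sqrt{\sigma_i}$. Hence $P<18\sigma_i\Gamma$, and any FNE will do. This proves the first claim, and with it $M_2\le36$.

\emph{The example.} Fix $0<\alpha<\sqrt8$. For large $n$, let $a=n\alpha$, $\sigma_1=n^2$ and $\sigma_2=1$. If player $2$ were high at an FNE, then $k_2>\eta(z)-1$, and
\[
a>k_1+k_2>2k_1+\frac{n^2}{k_1}-1\ge\sqrt8\,n-1,
\]
which is false for large $n$. So every FNE has $k_2\le1$ and $k_1>a-2$, and hence
\begin{equation}\label{eq:fne9}
p_1\ge n^2+(n\alpha-2)^2 .
\end{equation}

Let $\varepsilon=n^{-2}$. We solve~\eqref{eq:poly} with $\rho_i=n^2R_i$ and
\[
\chi=1-\frac ynw+\varepsilon qw^2,\quad \xi=1-\frac vnw,\quad \beta_1=1+R_1qw^2,\quad \beta_2=1-nbw+R_2qw^2 .
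\]
On $w=e^{\mathrm i\omega}$ the terms in $\cos2\omega$ agree identically. With $D=1+\varepsilon y^2+\varepsilon^2q^2$, the remaining conditions are
\begin{align*}
b&=\alpha+\varepsilon(y+v), & (R_1+R_2-\varepsilon)q&=\alpha v,\\
R_1D&=1+\varepsilon(1+R_1^2q^2+v^2), & R_1y(1+\varepsilon q)&=v,\\
R_2D&=b^2+\varepsilon(2+R_2^2q^2+\varepsilon v^2), & R_2y(1+\varepsilon q)&=b(1+R_2q)+\varepsilon v .
\end{align*}
At $\varepsilon=0$, the left column gives $(b,R_1,R_2)=(\alpha,1,\alpha^2)$. The right column becomes
\[
(1+\alpha^2)q=\alpha v,\qquad y=v,\qquad \alpha y=1+\alpha^2q .
\]
This linear system is nonsingular, with solution $q=1$ and $y=v=\alpha+1/\alpha$. The Jacobian in the six unknowns is block triangular and invertible, so the solution persists for small $\varepsilon>0$.

For large $n$, neither $\chi$ nor $\xi$ vanishes in the closed disc. Lemma~\ref{lem:flat}(ii) then gives an LNE with $p_1\sim n^2$ and $p_2\sim\alpha^2n^2$. For the weights $r=(1,1/n)$, comparison with~\eqref{eq:fne9} yields $M_2\ge1+\alpha^2$. Letting $\alpha\to\sqrt8$ completes the proof.\qed

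\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}
Let $\sigma_i=\sigma$ for all $i$, and fix $\chi=(1-w/2)(1+w/3)$. We seek a solution of~\eqref{eq:poly} with $\xi=1-\nu w$ and quadratic $\beta_i$. This is a system of $3N+2$ equations. Its $3N+2$ unknowns are $a$, $\nu$, the $\rho_i$, and the two free coefficients of each $\beta_i$. At $\sigma=0$ it has the solution
\begin{gather*}
\beta_1=(1-2w)(1+w/3),\qquad \beta_2=(1+3w)(1-w/2),\qquad \beta_i=\chi\quad(i\ge3),\\
(\rho_1,\dots,\rho_N)=(4,9,1,\dots,1),\qquad a=1,\qquad \nu=-2 .
\end{gather*}
Indeed, $\beta_1+\beta_2-\chi=(1-w)(1+2w)$, and on $\mathbb T$ we have $|1-2w|=2|1-w/2|$ and $|1+3w|=3|1+w/3|$.

We check that the Jacobian at this solution is invertible. Let dots denote the components of a vector in its kernel. The $i$-th identity on $\mathbb T$ gives $2\operatorname{Re}(\dot\beta_i/\beta_i)=\dot\rho_i/\rho_i$. So the rational function $f=\dot\beta_i/\beta_i$, which is finite at infinity, satisfies $f(w)+f(1/w)=\dot\rho_i/\rho_i$. No zero of $\beta_i$ is the reciprocal of a zero of $\beta_i$, so the poles of the two terms cannot cancel. Thus $f$ is constant, and $f(0)=0$ gives $\dot\beta_i=0$ and $\dot\rho_i=0$. The first identity in~\eqref{eq:poly} now gives $\dot a+\dot\nu=0$ and $\nu\dot a+a\dot\nu=0$. Since $a\neq\nu$, we get $\dot a=\dot\nu=0$.

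The solution therefore extends smoothly to small $\sigma>0$. The zero of $\xi$ stays near $-1/2$, which is not a zero of any $\beta_i$. By Lemma~\ref{lem:flat}(ii), we obtain a game with $a=1+O(\sigma)$ and an LNE with $p_3=O(\sigma)$ and $p_i=O(1)$ for all $i$. For the weights $r_3=1$ and $r_i=\sigma$ ($i\ne3$), its Community Cost is $O(\sigma)$.

Now consider any FNE of this game. If no player is high, then $c\ge a-N\sqrt\sigma$. If player $i$ is high, then $k_i>\eta(z)-\sqrt\sigma$, so $a>c+k_i>z-\sqrt\sigma$. In both cases $1-c=O(\sqrt\sigma)$. Hence $p_3\ge\sigma/(1-c^2)\ge C\sqrt\sigma$, where $C>0$ depends only on $N$. The ratio defining $M_N$ is thus unbounded as $\sigma\to0$.\qed

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:BR}}\label{app:BR}
Relabel the players so that $\sigma_1=\max_i\sigma_i$. From~\eqref{eq:fne} we have
\begin{equation}\label{eq:ell}
\ell_i\le\ell_1,\qquad \frac{\sigma_i}{\eta}\le\ell_i\le\frac{2\sigma_i}{\eta},\qquad \ell_i'=-\frac{\eta'\,\ell_i}{\eta-2\ell_i}\quad(z>\underline z).
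\end{equation}
The function $zh_i$ is increasing, and $z\ell_i=(\sigma_i+\ell_i^2)/(1-z^{-2})$ is decreasing. The function $z(\ell_1-\ell_i)$ is nonincreasing, since it vanishes if $\sigma_i=\sigma_1$ and otherwise equals
\[
\frac{\sigma_1-\sigma_i}{1-z^{-2}-(\ell_1+\ell_i)/z}.
\]

We may assume that $k$ is not attractive. Let $z_0=1/c_0$ be its parameter, $\eta_0=\eta(z_0)$, $p_i=z_0k_i$ its values, and $S$ its set of high players. By Lemma~\ref{lem:attr}(i), $S\neq\emptyset$.

\medskip
\emph{Case 1: $S=\{1\}$.} Here $z_0>\underline z$, and $F_1'(z_0)<0$ by Lemma~\ref{lem:attr}(ii). By~\eqref{eq:ell}, $|\ell_i'|\le|\ell_1'|$, so at $z_0$
\[
1<(N-2)|\ell_1'|\le\frac{2(N-2)\ell_1}{\eta_0-2\ell_1}.
\]
Hence $\eta_0<2(N-1)\ell_1\le4(N-1)\sigma_1/\eta_0$, and so $\eta_0<N\sqrt{\sigma_1}$.

We have $F_1>a$ just to the left of $z_0$. If $F_1=a$ has a solution in $(\underline z,z_0)$, let $z'$ be the largest one, so that $F_1'(z')\ge0$. Otherwise $F_\emptyset(\underline z)=F_1(\underline z)\ge a$, and we let $z'$ solve $F_\emptyset=a$. By Lemma~\ref{lem:attr}, the resulting FNE $k'$ is attractive in both cases. If player $i$ is not high at $k'$, then
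\[
p_i(k')=z'\ell_i(z')\le\underline z\,\ell_i(\underline z)\le\frac{z_0\sigma_i}{\sqrt{\sigma_1}}\le\frac{Nz_0\sigma_i}{\eta_0}\le Np_i .
\]
If player $1$ is high at $k'$, then $z'<z_0$ and $p_1(k')=z'h_1(z')\le p_1$. The claim follows.

\medskip
\emph{Case 2: $S$ contains a player $m\neq1$.} Let $J$ be the set of players $j$ such that $F_j(z)<a$ for some $z\ge z_0$. For $j\in J$, the largest solution $z_j$ of $F_j=a$ satisfies $z_j>z_0$ and $F_j'(z_j)\ge0$. It defines an attractive FNE $k^j$, whose values satisfy
\begin{equation}\label{eq:others}
p_i^j=z_j\ell_i(z_j)\le z_0\ell_i(z_0)\le p_i\qquad(i\ne j).
\end{equation}

\emph{Step 1: $1$ and $m$ belong to $J$.} If $|S|\ge2$, then $F_m(z_0)<F_S(z_0)=a$. If $S=\{m\}$ and $z_0>\underline z$, then $F_m(z_0)=a$ and $F_m'(z_0)<0$ by Lemma~\ref{lem:attr}(ii). If $S=\{m\}$ and $z_0=\underline z$, then $F_m(z_0)=a$ and $\sigma_m<\sigma_1$. In this last case, as $z\downarrow z_0$, $\ell_m'$ stays bounded while $\ell_1'\to-\infty$, so $F_m'\to-\infty$. Thus $m\in J$ in all cases, and $F_1\le F_m$ gives $1\in J$.

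\emph{Step 2: the total cost of $k^j$.} Let $A=\sum_ik_i=a-c_0$ and $\delta=\ell_1(z_0)-\ell_m(z_0)\ge0$. For $j\in J$, the equation $F_j(z_j)=a$ gives
\[
z_j-a=\ell_j(z_j)-\sum_{i\ne j}\ell_i(z_j)\le\ell_1(z_j)-\ell_m(z_j).
\]
Hence $a(z_j-a)\le z_j(z_j-a)\le z_0\delta$. Moreover, $A^2-(a^2-1)(1-c_0^2)=(1-ac_0)^2\ge0$, so $a^2-1\le z_0A^2/\eta_0$. Adding the two bounds, we obtain
\begin{equation}\label{eq:total}
\sum_ip_i^j=az_j-1\le z_0\left(\frac{A^2}{\eta_0}+\delta\right).
\end{equation}

\emph{Step 3: there is a nonempty set $T\subseteq J$ with}
\begin{equation}\label{eq:T}
\frac{A^2}{\eta_0}+\delta\le N\sum_{i\in T}k_i .
\end{equation}
If $A\le\sqrt N\eta_0$, take $T=\{1,m\}$. Then $k_1+k_m\ge\ell_1(z_0)+h_m(z_0)=\eta_0+\delta$, which gives~\eqref{eq:T}.

If $A>\sqrt N\eta_0$, take $T=[N]$. To see that $J=[N]$, let $\tau=\eta_0/(2\sqrt N)$ and choose $z\ge z_0$ with $\eta(z)=(N+1)\tau$. Since $\sigma_i\le\eta_0^2/4=\tau(\eta(z)-\tau)$, we have $\ell_i(z)\le\tau$ for all $i$. So for every $j$,
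\[
F_j(z)\le c_0+\eta(z)+(N-1)\tau=c_0+\sqrt N\eta_0<a .
\]
Finally, $k_1\le\eta_0-\ell_1(z_0)$ and $k_i\le\eta_0$ give $A\le N\eta_0-\delta$. As $A>\eta_0$, it follows that $A^2/\eta_0\le NA-\delta$, which is~\eqref{eq:T}.

\emph{Step 4: conclusion.} Choose $j\in T$ with the least weight $r_j$. By \eqref{eq:total} and~\eqref{eq:T}, we have $\sum_{i\in T}p_i^j\le N\sum_{i\in T}p_i$. Together with~\eqref{eq:others}, this yields
\begin{align*}
CC_r(k^j)-CC_r(k)&\le\sum_{i\in T}r_i(p_i^j-p_i)\le r_j\sum_{i\in T}(p_i^j-p_i)\\
&\le(N-1)\,r_j\sum_{i\in T}p_i\le(N-1)\,CC_r(k).
\end{align*}
Thus $k'=k^j$ has the required property.\qed

\end{document}
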